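# How far the modified BAS iteration method can improve the BAS method for absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified BAS (MBAS) method of Li and Yong is meant to accelerate the block-diagonal and anti-block-diagonal splitting (BAS) method for $Ax-|x|=b$. For every sufficiently large shift, we construct a matrix for which BAS converges for all right-hand sides and all initial vectors. Yet, on an open cone of right-hand sides, MBAS with any fixed nonnegative shift is undefined or fails to converge from almost every initial vector. This cannot happen when BAS is a contraction. If its factor in some norm is $r<1$, then MBAS with an explicit shift has local convergence factor at most $r^2$ at solutions without zero components, and this bound is best possible. If $r<1/\sqrt2$, another explicit shift gives global convergence with factor at most $2r^2$. Conversely, MBAS can converge globally while the solution is unstable for BAS with every nonnegative shift for which BAS is defined.

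**Keywords:** absolute value equation; block-diagonal and anti-block-diagonal splitting; comparison theorem; counterexample; convergence

**Mathematics Subject Classification:** 65F10, 65H10, 90C30

## 1. Introduction

With $y=|x|$, the absolute value equation (AVE)

$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\ b\in\mathbb R^n, \tag{1.1}$$

becomes a two-by-two block system. Li and Wu [1] split this system with a shift $\alpha$, and Li and Yong [2] modified the resulting method by using the new value of $x$ at once. We denote the shift of the second method by $\gamma$, so that the two can be tuned separately.

**The BAS method:** Given $x^{(0)},y^{(0)}\in\mathbb R^n$, compute

$$x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\qquad y^{(k+1)}=\frac{|x^{(k)}|+\alpha y^{(k)}}{1+\alpha}. \tag{1.2}$$

**The MBAS method:** Given $x^{(0)},y^{(0)}\in\mathbb R^n$, compute

$$x^{(k+1)}=(\gamma I+A)^{-1}(\gamma x^{(k)}+y^{(k)}+b),\qquad y^{(k+1)}=\frac{|x^{(k+1)}|+\gamma y^{(k)}}{1+\gamma}. \tag{1.3}$$

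The term written $\hat Dx^{(k+1)}$ in [2] is read as $|x^{(k+1)}|$. Shifts are nonnegative and independent of $k$. A method is *defined* if its shifted matrix is nonsingular.

The convergence condition of [2] amounts to $(1+\gamma)\|(\gamma I+A)^{-1}\|<1$, where $\|\cdot\|$ is the Euclidean norm. That MBAS improves on BAS is supported there by experiments, in which the iteration counts fall from 21, 15 and 13 to 11, 8 and 7.

Related block methods are studied in [3–5], and [6] is a survey. The closest comparison result is due to Liu, Luo, Chen and Han [7]. For $\|A^{-1}\|<1$, they show that the methods of [3] and [4] coincide at the parameters minimizing their error bounds. Radons and Rump [8] discuss two other AVE solvers whose ranges are incomparable.

For linear systems, the Jacobi and Gauss–Seidel methods are compared by the theorems of Young and of Stein and Rosenberg, and there are classical examples in which only one of them converges [9]. These results do not decide the present question. A nonzero shift destroys the 2-cyclic structure needed by Young, and the iteration matrices need not be nonnegative. A counterexample must also defeat every $\gamma$, including $\gamma=0$, which gives the Picard iteration. We know of no earlier comparison theorem for (1.2) and (1.3) with nonzero shifts and general $A$.

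In this paper, we show how far the claim that MBAS accelerates BAS can be extended. If BAS is a contraction in any norm, a suitable shift makes MBAS locally at least twice as fast as that contraction guarantees, at solutions without zero components. The factor two is sharp (Theorem 2.3). Our main example (Theorem 3.4) shows that the contraction hypothesis cannot be weakened to global linear convergence for every $b$, because MBAS may then fail for all shifts.

Section 2 contains the comparison theorems, Section 3 the examples, and Section 4 some conclusions.

## 2. The MBAS method when the BAS method is a contraction

Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$. Those with diagonal entries $\pm1$ are *sign matrices*. Replacing $|x|$ by $Dx$ in (1.2) and (1.3) gives the iteration matrices

$$B_\alpha(D)=\begin{bmatrix}\alpha I+A&0\\0&(1+\alpha)I\end{bmatrix}^{-1}\begin{bmatrix}\alpha I&I\\D&\alpha I\end{bmatrix},\qquad M_\gamma(D)=\begin{bmatrix}\gamma I+A&0\\-D&(1+\gamma)I\end{bmatrix}^{-1}\begin{bmatrix}\gamma I&I\\0&\gamma I\end{bmatrix}.$$

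We label BAS by $(p,t)=(2,\alpha)$ and MBAS by $(p,t)=(1,\gamma)$. A sequence $(e_k)_{k\ge0}$ is identified with the formal series $\sum e_kw^k$, and nonlinear maps act on it term by term. Put

$$s=t(1-w),\qquad G_t(w)=(1+s)^{-1}(A+sI)^{-1}.$$

For a solution $x^*$, let $e_k^x=x^{(k)}-x^*$, $e_k^y=y^{(k)}-|x^*|$ and $\phi(e)=|x^*+e|-|x^*|$. The letter $C$ denotes constants.

**Lemma 2.1.** *Let the method $(p,t)$ be defined, with iteration matrix $J=B_t(D)$ or $M_t(D)$. Then $\det(I-wJ)$ is a nonzero constant multiple of*

$$\det\big((1+s)(A+sI)-w^pD\big). \tag{2.1}$$

*Moreover, the errors of the nonlinear iteration satisfy*

$$e^x=w^pG_t\,\phi(e^x)+G_t\,(f_0+f_1w),\qquad \|f_0\|+\|f_1\|\le C\|(e_0^x,e_0^y)\|. \tag{2.2}$$

*Proof.* The first statement is a block determinant. Summing the error recurrences gives

$$(A+sI)e^x=we^y+(tI+A)e_0^x,\qquad (1+s)e^y=w^{p-1}\phi(e^x)+c,$$

where $c=(1+t)e_0^y$ for BAS and $c=(1+t)e_0^y-\phi(e_0^x)$ for MBAS. Eliminating $e^y$ gives (2.2). □

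We call BAS an *$r$-contraction*, where $0<r<1$, if the map (1.2) is $r$-Lipschitz in some norm on $\mathbb R^{2n}$. In the induced norm, $B_\alpha(D)$ then has norm at most $r$ for all sign matrices, and by convexity for all $D\in\mathcal D$. Taking $D=0$ in (2.1) shows that $(1+s)(A+sI)$ is nonsingular for $|w|<1/r$. Hence $G_\alpha(w)=\sum g_jw^j$ is analytic there.

**Lemma 2.2.** *Let BAS be an $r$-contraction. There is $C$ such that, for all $D_0,D_1,\ldots\in\mathcal D$, the matrices defined by*

$$X_k=\delta_{k0}I+\sum_{m+j+2=k}g_jD_mX_m\qquad(m,j\ge0) \tag{2.3}$$

*satisfy $\|X_k\|\le Cr^k$.*

*Proof.* By the elimination in Lemma 2.1, $X_k$ for $k\ge1$ is the upper block of

$$\frac1{1+\alpha}B_\alpha(D_{k-1})\cdots B_\alpha(D_1)\begin{bmatrix}0\\D_0\end{bmatrix}.\qquad\square$$

Averaging random products is a familiar way to bound their worst growth from below. We choose correlated matrices $D_m$ whose averages carry information about MBAS.

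**Theorem 2.3.** *Let BAS with shift $\alpha$ be an $r$-contraction, and put*

$$\gamma=\frac{r^2}{1+r^2}\,\alpha.$$

*Then MBAS is defined and $\rho(M_\gamma(D))\le r^2$ for all $D\in\mathcal D$. In particular, if $x^*$ has no zero component, MBAS converges locally with asymptotic factor at most $r^2$. For each $r\in(0,1)$, there are matrices for which BAS with $\alpha=0$ is an $r$-contraction and $\rho(M_\gamma(I))\ge r^2$ for every $\gamma\ge0$.*

*Proof.* We first show that

$$\det\big(I-u^2G_\alpha(\lambda u)D\big)\ne0\qquad\text{for } |u|<1/r,\ \lambda\in[-1,1],\ D\in\mathcal D. \tag{2.4}$$

Let $\epsilon_1,\epsilon_2,\ldots$ be independent random signs with mean $\lambda$, and put $\sigma_k=\epsilon_1\cdots\epsilon_k$, $\sigma_0=1$. Take $D_m=\sigma_m\sigma_{m+2}D$ in (2.3). Then $Z_k=\sigma_kX_k$ satisfies

$$Z_k=\delta_{k0}I+\sum_{m+j+2=k}(\epsilon_{m+3}\cdots\epsilon_k)\,g_jDZ_m.$$

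By induction, $Z_m$ depends only on $\epsilon_1,\ldots,\epsilon_m$. Therefore

$$\mathbb EZ_k=\delta_{k0}I+\sum_{m+j+2=k}\lambda^jg_jD\,\mathbb EZ_m.$$

By Lemma 2.2, $Z(u)=\sum u^k\mathbb EZ_k$ converges for $|u|<1/r$. It satisfies $(I-u^2G_\alpha(\lambda u)D)Z(u)=I$, which proves (2.4).

Now take $r<r_1<1$ and $\theta=r_1^2/(1+r_1^2)$. We have

$$G_{\theta\alpha}(\zeta)=G_\alpha(1-\theta+\theta\zeta).$$

For $|\zeta|\le r_1^{-2}$, the argument on the right has modulus at most $2/(1+r_1^2)<1/r$. On the boundary circle, write $\zeta=u^2$ with $u=e^{i\vartheta}/r_1$. Then

$$1-\theta+\theta u^2=\lambda u,\qquad \lambda=\frac{2r_1\cos\vartheta}{1+r_1^2}\in[-1,1].$$

By (2.4), $\det(I-\nu\zeta G_{\theta\alpha}(\zeta)D)$ has no zero on this circle for any $\nu\in[0,1]$. By the argument principle, its number of zeros inside is independent of $\nu$, and so is zero. Lemma 2.1 gives $\rho(M_{\theta\alpha}(D))<r_1^2$.

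The matrix $\gamma I+A$ is nonsingular, being $A+\alpha(1-w)I$ at $w=1/(1+r^2)$. Letting $r_1\downarrow r$ proves the bound. Near a solution without zero components, (1.3) is affine with matrix $M_\gamma(\operatorname{diag}(\operatorname{sign}x^*))$, so local convergence follows.

For sharpness, let $A$ be symmetric positive definite with least eigenvalue $a=r^{-2}$. BAS with $\alpha=0$ is an $r$-contraction in the norm $\max\{\|x\|/r,\|y\|\}$. For MBAS with any $\gamma\ge0$ and $D=I$, the determinant (2.1) has the factor $(1+s)(a+s)-w$. This is positive at $w=1$ and nonpositive at $w=\min\{a,1+1/\gamma\}$, where $1/0=\infty$. Hence $\rho(M_\gamma(I))\ge1/a=r^2$. □

The next theorem is global, at the price of a constant.

**Theorem 2.4.** *Let BAS with shift $\alpha$ be an $r$-contraction with $r<1/\sqrt2$. Then MBAS with $\gamma=r\alpha$ is defined, and for every $b$ and every initial pair,*

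$$\|x^{(k)}-x^*\|=O\big(k(2r^2)^k\big).$$

*Proof.* The solution exists and is unique by the contraction principle. The function $G_\gamma(\zeta)=G_\alpha(1-r+r\zeta)=\sum\tilde g_i\zeta^i$ is defined and analytic for $|\zeta|<(1-r+r^2)/r^2$. This radius is at least $3/(4r^2)$. So MBAS is defined, and the last term of (2.2) has coefficients $O((2r^2)^k)$.

Write $\phi(e_k^x)=E_ke_k^x$ with $E_k\in\mathcal D$. By superposition in (2.2), it suffices to prove that the solution of

$$V_l=\delta_{l0}I+\sum_{l'+i+1=l}\tilde g_iE_{l'}V_{l'} \tag{2.5}$$

is $O((2r^2)^l)$, uniformly over all sequences $E_l\in\mathcal D$.

Take independent triples $(\beta_k,\omega_k,\epsilon_k)$ in which $\beta_k\in\{0,1\}$ is a fair bit. If $\beta_k=1$, put $\omega_k=2r$ and $\epsilon_k=1$. If $\beta_k=0$, put $\omega_k=1/r$ and let $\epsilon_k$ be a sign with conditional mean $2r(1-r)$. Then

$$\mathbb E[\epsilon_1\omega_1\zeta^{\beta_1}]=1-r+r\zeta,\qquad \mathbb E[\omega_1\omega_2\zeta^{\beta_1+\beta_2}\mathbf 1_{\beta_1\ne\beta_2}]=\zeta. \tag{2.6}$$

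Let $\tau_k=\beta_1+\cdots+\beta_k$ and $\sigma_k=\epsilon_1\cdots\epsilon_k$. Use (2.3) with

$$D_m=\sigma_m\sigma_{m+2}\mathbf 1_{\beta_{m+1}\ne\beta_{m+2}}E_{\tau_m}.$$

Then $Z_k=\omega_1\cdots\omega_k\sigma_kX_k$ satisfies

$$Z_k=\delta_{k0}I+\sum_{m+j+2=k}\Big(\prod_{i=m+3}^k\epsilon_i\omega_i\Big)\omega_{m+1}\omega_{m+2}\mathbf 1_{\beta_{m+1}\ne\beta_{m+2}}\,g_jE_{\tau_m}Z_m,$$

and depends only on the first $k$ triples. Lemma 2.2 gives

$$\sum_k\mathbb E\big[\|Z_k\|\mathbf 1_{\tau_k=l}\big]\le C\sum_{k\ge l}r^k\binom kl2^{-k}r^{l-k}(2r)^l=2C(2r^2)^l.$$

By independence and (2.6), the absolutely convergent sums $V_l=\sum_k\mathbb E[Z_k\mathbf 1_{\tau_k=l}]$ satisfy (2.5). □

With zero shifts and zero initial vectors, the $(2k-1)$st $x$-iterate of BAS is the $k$th of MBAS. All the BAS and MBAS iteration counts in [2], obtained with shifts close to zero, follow this pattern.

## 3. Counterexamples

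We build $A$ from three diagonal blocks, which defeat small, intermediate and large shifts. It is convenient to construct $K=A^{-1}$ and to allow singular $K$ at first. With $s=t(1-w)$ as before, put

$$H(w)=\frac{w^p}{1+s}K(I+sK)^{-1},\qquad \chi(w)=\det\big((1+s)(I+sK)-w^pKD\big).$$

Let $\|e\|_T^2=\sum_{k\le T}\|e_k\|^2$. Multiplication by a function analytic on the closed unit disc increases $\|\cdot\|_T$ by at most the factor given by its maximum norm on the unit circle. Let $\mathcal S$ be the set of maps that act componentwise by 1-Lipschitz functions vanishing at zero.

We call $K$ *$(p,t)$-stable* if $I+sK$ is nonsingular for $|w|\le1$ and there is $C$ such that

$$e=H\phi(e)+f,\quad\phi\in\mathcal S\quad\Longrightarrow\quad\|e\|_T\le C\|f\|_T\ \text{ for all }T. \tag{3.1}$$

For a sign matrix $D$, we call $(K,D)$ *$(p,t)$-unstable* if $\chi$ has a zero in $|w|<1$. A direct sum is stable if all its summands are, and unstable if one of them is.

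**Lemma 3.1.** *Let $K=A^{-1}$.*

*(a) If $K$ is $(p,t)$-stable, then (1.1) has a unique solution for every $b$, and the method $(p,t)$ converges R-linearly from every initial pair.*

*(b) Let $(K,D)$ be $(p,t)$-unstable and let the method be defined. Then its iteration matrix at $D$ has spectral radius greater than one. If also $(p,t)\ne(2,1)$ and (1.1) has a unique solution $x^*$, with $Dx^*>0$, then the method converges only from a Lebesgue null set of initial pairs.*

*Proof.* (a) Suppose $(A-D)v=0$ with $D\in\mathcal D$ and $v\ne0$. For the constant sequence $e_k=v$, the sequence $f=e-HDe$ decays geometrically, since $H(1)Dv=v$. This contradicts (3.1). Thus $A-D$ is nonsingular for all $D\in\mathcal D$, which implies unique solvability for every $b$ by Rohn's theorem [10].

Let $S_k=\sum_{j\ge k}\|(e_j^x,e_j^y)\|^2$. From (2.2), (3.1) and the recurrence for $e^y$, we get $S_0\le C\|(e_0^x,e_0^y)\|^2$. Restarting at step $k$ gives $S_k\le C(S_k-S_{k+1})$. Hence $S_k$ decays geometrically.

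(b) Since $\chi(0)\ne0$, Lemma 2.1 gives an eigenvalue of modulus greater than one for the iteration matrix $J$. A convergent iteration tends to $(x^*,|x^*|)$ and eventually has the sign pattern $D$. Its error then lies in the proper subspace $\{z:J^kz\to0\}$.

The iteration map has finitely many affine pieces. Their determinants are nonzero multiples of $t^{2n}$ for MBAS, and of $\prod_i(t^2\pm1)$ for BAS. When these are nonzero, preimages of null sets are null, and a countable union over the number of steps proves the assertion. In the remaining case $(p,t)=(1,0)$, apply the same argument to $y\mapsto|A^{-1}(y+b)|$, whose pieces are nonsingular. □

**Lemma 3.2.** *Let $K$ be nilpotent and $(p,t)$-stable, and let $(K,D)$ be $(p',t')$-unstable for all $t'$ in a compact interval of nonnegative shifts. Then the nonsingular matrix $K+\varepsilon I$ has the same stability and instability properties for all small $\varepsilon>0$.*

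*Proof.* The perturbed function $H_\varepsilon$ tends to $H$ uniformly on the closed disc. Thus $(H_\varepsilon-H)\phi(e)$ can be included in $f$ and absorbed into the left side of the bound in (3.1). For the shift $t'$, we have $\chi(0)=(1+t')^n\ne0$, so $\chi\not\equiv0$. Its zeros persist by Hurwitz's theorem, uniformly in $t'$ by compactness. □

The next lemma is a known case of the discrete O'Shea–Zames–Falb criterion. We include a proof, which uses the rearrangement argument of Willems and Brockett [11] and the homotopy of Megretski and Rantzer [12]. Such criteria were applied to optimization algorithms in [13].

**Lemma 3.3.** *Let $F$ be a real polynomial with $F(0)=0$. Suppose that, for some integer $q\ge1$ and all $w=e^{i\vartheta}$,*

$$\Pi_F:=(1-|F(w)|^2)(2-\cos q\vartheta)+2\operatorname{Im}F(w)\sin q\vartheta>0. \tag{3.2}$$

*Then there is $C$ such that all scalar sequences with $\xi=F\varphi(\xi)+f$, $\varphi\in\mathcal S$, satisfy $\|\xi\|_T\le C\|f\|_T$ for all $T$.*

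*Proof.* First suppose $\xi,f\in\ell_2$. Put $y=\varphi(\xi)$, $a=\xi-y$ and $c=\xi+y$. Both $a_k$ and $c_k$ are nondecreasing functions of $\xi_k$ that vanish at zero. Hence $\langle a,c\rangle\ge0$. Also $\langle a,w^qc\rangle\le\langle a,c\rangle$, by the rearrangement inequality for finitely supported sequences and a limit. Parseval's identity now gives

$$0\le\langle a,(2-w^q)c\rangle\le-(\min\Pi_F)\|y\|^2+C(\|y\|\|f\|+\|f\|^2).$$

Thus $\|\xi\|\le C_0\|f\|$, with $C_0\ge1$ independent of $\varphi$.

Suppose the truncated bound holds with $C_0$ for $\nu\varphi$, as it does for $\nu=0$. Let $\nu'\in[0,1]$ satisfy $C_0\|F\|_\infty|\nu'-\nu|\le1/2$. Solutions for $\nu'\varphi$ then satisfy $\|\xi\|_T\le2C_0\|f\|_T$. So $\xi\in\ell_2$ whenever $f\in\ell_2$, and the first paragraph restores the constant $C_0$. Cutting off $f$ after time $T$ gives the truncated bound by causality. Finitely many steps reach $\nu=1$. □

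**Example 1 (small shifts).** *Let $0<\gamma_1<\gamma_0$. There are a nilpotent $K$ and a sign matrix $D$ such that $K$ is $(1,\gamma_0)$-stable and $(2,4\gamma_0)$-stable, while $(K,D)$ is $(1,t)$-unstable and $(2,2t)$-unstable for $0\le t\le\gamma_1$.*

*Proof.* Choose $\kappa$ with $\gamma_1/(1+\gamma_1)<\kappa<\gamma_0/(1+\gamma_0)$. For small $\psi>0$, put $\mu=(1+\kappa\psi^2/2)e^{i\psi}$. Then

$$|t+\mu|^2-(1+t)^2=(\kappa-t(1-\kappa))\psi^2+O(\psi^4)>0\qquad(0\le t\le\gamma_1). \tag{3.3}$$

Let $Q$ be the real $2\times2$ matrix of multiplication by $\mu$. For $m\ge2$, let $U$ have the rows $(\cos(\pi j/m),\sin(\pi j/m))$, $1\le j\le2m$. Define

$$D=\operatorname{diag}(I_m,-I_m),\qquad K=m^{-1}UQU^TD.$$

Since $U^TDU=0$ and $U^TU=mI_2$, we have $K^2=0$, and $\mu$ is an eigenvalue of $KD$. Consequently $H=w^pK/(1+s)$, and $\chi$ vanishes when $1+s=w^p\mu$.

For the method $(1,t)$, this gives the zero $w=(1+t)/(t+\mu)$, which lies in the open disc by (3.3). For the method $(2,2t)$, the number $z=1/w$ solves $(1+2t)z^2-2tz-\mu=0$. If both roots had modulus at most one, the Schur–Cohn inequality would give

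$$2t\,|1+2t+\mu|\le(1+2t)^2-|\mu|^2.$$

This implies $|\mu|^2+2t\operatorname{Re}\mu\le1+2t$, contrary to (3.3).

For stability, we claim that $\psi$ and $m$ can be chosen so that

$$\max_{E\in\mathcal D}\|\gamma_0I+m^{-1}QU^TEU\|<1+\gamma_0. \tag{3.4}$$

Test this matrix on the right and left with unit vectors of polar angles $a$ and $a+\psi+\tau$, where $|\psi+\tau|\le\pi$. Taking absolute values term by term gives a Riemann sum. The resulting upper bound tends uniformly, as $m\to\infty$, to

$$R(\tau)=\gamma_0\cos(\psi+\tau)+|\mu|h(\tau),\qquad h(\tau)=\frac1\pi\int_0^{2\pi}|\cos v\cos(v-\tau)|\,dv\le1.$$

The product $\cos v\cos(v-\tau)$ is negative only on a set of measure $O(|\tau|)$, where it is $O(\tau^2)$. Hence $h(\tau)=\cos\tau+O(|\tau|^3)$. If $R(\tau)\ge1+\gamma_0$, then $h\le1$ forces $\tau=O(\psi)$. But then

$$\begin{aligned}2(R(\tau)-1-\gamma_0)&=\kappa\psi^2-\gamma_0(\psi+\tau)^2-\tau^2+O(\psi^3)\\&\le\Big(\kappa-\frac{\gamma_0}{1+\gamma_0}\Big)\psi^2+O(\psi^3)<0\end{aligned}$$

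for small $\psi$, a contradiction. Fixing such a $\psi$ and then a large $m$ proves (3.4).

Let $e=H\phi(e)+f$, and write $\phi(e_k)=E_ke_k$ with $E_k\in\mathcal D$. Put $\Delta_k=m^{-1}U^TDE_kU$. Then $e=U\xi+f$, where

$$(1+s+\gamma_0w^p)\xi=w^p\big((\gamma_0I+Q\Delta)\xi+f'\big),\qquad\|f'\|_T\le C\|f\|_T.$$

For $(p,t)=(1,\gamma_0)$, the factor on the left is $1+\gamma_0$. For $(p,t)=(2,4\gamma_0)$, it is $1+\gamma_0(2-w)^2$. Its real part is at least $1+\gamma_0$ on the closed disc, because $\operatorname{Re}(2-e^{i\vartheta})^2=1+2(1-\cos\vartheta)^2$. In both cases (3.4) gives $\|\xi\|_T\le C\|f\|_T$. □

The next block is the essential one. Its BAS iteration converges because the same scalar nonlinearity acts at every step, which is the information used by Lemma 3.3.

**Example 2 (intermediate shifts).** *There is $\delta>0$ with the following property. For every sufficiently large $\alpha$, there are a nilpotent $K$ and a sign matrix $D$ such that $K$ is $(2,\alpha)$-stable and $(K,D)$ is $(1,\gamma)$-unstable for $\alpha/5\le\gamma\le(1+\delta)\alpha$.*

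*Proof. Step 1: two polynomials.* Call a real polynomial $P$ *admissible* if $P(1)=0$ and $w^2P$ satisfies (3.2) for some $q$. For $q\in\{2,3\}$ and $0\le\kappa<1$, put

$$P_{q,\kappa}(w)=w^{q-2}\Big(1+\frac{\kappa-w^{2q}}{10}\Big).$$

We show that $P_{q,\kappa}$ is a locally uniform limit, in the open disc, of admissible polynomials. Let $F=w^2P_{q,\kappa}$ and $a=1+\kappa/10$. On the circle,

$$|F|^2=(a-0.1)^2+0.4a\sin^2q\vartheta,\qquad \operatorname{Im}F\,\sin q\vartheta\ge0.7\sin^2q\vartheta.$$

Since $1.2a<1.4$, we get $\Pi_F\ge1-(a-0.1)^2>0$.

Multiply $F$ by $(1-w)/(1+\varepsilon-w)$. On the closed disc, this factor has modulus at most one and tends to one uniformly away from $w=1$ as $\varepsilon\downarrow0$. On some open arc around $w=1$ we have $1-|F|^2>2|\sin q\vartheta|$, so (3.2) survives there for every $\varepsilon>0$. Off this arc it survives for small $\varepsilon$. Replacing $(1+\varepsilon-w)^{-1}$ by a long Taylor polynomial proves the approximation statement.

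Now consider

$$\Psi_P(\zeta,\theta)=1+\zeta P(1-\theta+\theta\zeta).$$

For $P=P_{3,0}$, the function $\Psi_P(iy,1)=1-y^2(1+y^6/10)$ vanishes at some $y\in(0,1)$. By Hurwitz's theorem, there are an admissible $P_1$ and $0<\delta\le1/5$ such that $\Psi_{P_1}(\cdot,\theta)$ has a zero in the open disc whenever $|\theta-1|\le\delta$.

Next take $(1-2\delta)^4<\kappa<1$. Then $P_{2,\kappa}>1$ on $[-1+2\delta,1-2\delta]$, and the same holds for some admissible $P_2$. For $1/5\le\theta\le1-\delta$,

$$\Psi_{P_2}(0,\theta)=1,\qquad\Psi_{P_2}(-1,\theta)=1-P_2(1-2\theta)<0.$$

Thus, for each $\theta\in[1/5,1+\delta]$, one of $\Psi_{P_1}$ and $\Psi_{P_2}$ has a zero in the open disc.

*Step 2: the matrices.* For $P=P_1$ or $P_2$, write $P=\sum_{j=1}^\ell c_j(w-1)^j$. In the rest of this proof, subscripts denote the coordinates $+,-,0,1,\ldots,\ell$. Define $x=Kv$ by

$$x_0=\frac{v_++v_-}2,\qquad x_1=-v_0,\qquad x_{j+1}=\frac{v_j}\alpha\ \ (1\le j<\ell),\qquad x_\pm=\pm\frac1\alpha\sum_{j=1}^\ell c_jv_j.$$

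The vector with $v_+=1$, $v_-=-1$ and all other entries zero lies in the kernel of $K$. Modulo this vector, $K$ is strictly triangular, so $K$ is nilpotent. We abbreviate $x_{\ell+1}=v_\ell/\alpha$ and $\xi=x_+=\sum c_jx_{j+1}$.

*Step 3: stability.* Let $s=\alpha(1-w)$ and $L=w^2/(1+s)$. Since $\operatorname{Re}s\ge0$ on the closed disc,

$$|L|\le1,\qquad|(w-1)L|\le1/\alpha. \tag{3.5}$$

The equation $e=H\phi(e)+f$ reads

$$e=x+f,\qquad x=K(y-sx),\qquad y=L\phi(e).$$

Put $u=(\phi_+(e_+)+\phi_-(e_-))/2$. Using $x_++x_-=0$ and $sL=w^2-L$, we find

$$x_0=Lu,\qquad x_1=w^2u-L(u+\phi_0(e_0)),\qquad x_{j+1}=(w-1)x_j+y_j/\alpha\quad(j\ge1).$$

Let $N=\|\xi\|_T+\|f\|_T$. Below, $O(\cdot)$ refers to $\|\cdot\|_T$, with constants independent of $T$, $\phi$ and $\alpha\ge1$. By induction, $u$ and all $x_j,y_j$ are $O(N)$. Then (3.5) gives

$$x_{j+1}=(w-1)^jw^2u+O(N/\alpha)\qquad(1\le j\le\ell).$$

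Also $u=\varphi(\xi)+O(\|f\|_T)$, where $\varphi(\xi)=(\phi_+(\xi)+\phi_-(-\xi))/2$ belongs to $\mathcal S$. Therefore

$$\xi=w^2P\,\varphi(\xi)+O(\|f\|_T+N/\alpha).$$

Lemma 3.3 gives $\|\xi\|_T\le C(\|f\|_T+N/\alpha)$. For large $\alpha$, this yields $N\le C\|f\|_T$ and hence (3.1).

*Step 4: instability.* Let $D$ equal $-1$ in the coordinate $+$ and $1$ in the others. For MBAS with $\gamma=\theta\alpha$ and $|\zeta|<1$, put $s=\theta\alpha(1-\zeta)$ and $\lambda=\zeta/(1+s)$. Then $\chi(\zeta)=0$ exactly when $x=K(\lambda D-sI)x$ has a nonzero solution. This system gives

$$x_0=-\lambda\xi,\qquad x_1=(s-\lambda)x_0,\qquad x_{j+1}=\Big(\frac{\lambda-s}{\alpha}\Big)^jx_1.$$

It therefore has a nonzero solution exactly when

$$1+\lambda(s-\lambda)P\Big(1+\frac{\lambda-s}\alpha\Big)=0.$$

As $\alpha\to\infty$, the left side tends to $\Psi_P(\zeta,\theta)$, locally uniformly in $|\zeta|<1$ and uniformly in $\theta\in[1/5,1+\delta]$. By Step 1, Hurwitz's theorem and compactness, the direct sum of the blocks for $P_1$ and $P_2$ has the required properties for all large $\alpha$. □

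**Example 3 (large shifts).** *Let $t_0>0$, $a=-2t_0-1$ and $K=1/a$. For both values of $p$, the scalar $K$ is $(p,t_0)$-stable, and $(K,1)$ is $(p,t)$-unstable for all $t\ge t_0+1$.*

*Proof.* For $s=t_0(1-w)$ and $|w|\le1$, we have $|1+s|\ge1$ and $|a+s|\ge1$. Equality holds only at $w=1$ and $w=-1$, respectively. Thus $\max|H|<1$, which gives (3.1). For $t\ge t_0+1$, the polynomial $(1+s)(a+s)-w^p$ is negative at $w=1$ and positive at $w=-1$. □

**Theorem 3.4.** *For every sufficiently large $\alpha$, there are $n$, a nonsingular $A\in\mathbb R^{n\times n}$ and a nonempty open cone $\mathcal C\subset\mathbb R^n$ with the following properties.*

*(a) For every $b$, the AVE (1.1) has a unique solution, and BAS with shift $\alpha$ converges to it R-linearly from every initial pair.*

*(b) For every $b\in\mathcal C$ and every $\gamma\ge0$ for which MBAS is defined, its iteration matrix at the solution has spectral radius greater than one, and MBAS fails to converge from almost every initial pair.*

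*Proof.* Take Example 1 with $\gamma_0=\alpha/4$ and $\gamma_1=\alpha/5$, Example 2, and Example 3 with $t_0=\alpha$. All three blocks are $(2,\alpha)$-stable. They are $(1,\gamma)$-unstable on

$$[0,\alpha/5],\qquad[\alpha/5,(1+\delta)\alpha],\qquad[\alpha+1,\infty),$$

respectively. These intervals cover $[0,\infty)$ when $\alpha\ge1/\delta$.

Make the first two blocks nonsingular by Lemma 3.2. Let $K$ and $D$ be the direct sums, and put $A=K^{-1}$. The proof of Lemma 3.1(a) shows that $A-D$ is nonsingular. Hence $\mathcal C=\{(A-D)x:Dx>0\}$ is an open cone, and Lemma 3.1 gives both assertions. □

By Theorem 2.3, BAS is not a contraction in any norm for this matrix. Thus no contraction estimate for (1.2) can describe its full domain of convergence. The same blocks also separate the methods in the opposite direction.

**Corollary 3.5.** *For every $\gamma>1$, there is a nonsingular $A$ such that (1.1) is uniquely solvable and MBAS with shift $\gamma$ converges R-linearly, for every $b$ and every initial pair. However, for $b$ in a nonempty open cone and every $\alpha\ge0$ for which BAS is defined, the BAS iteration matrix at the solution has spectral radius greater than one. If also $\alpha\ne1$, BAS fails to converge from almost every initial pair.*

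*Proof.* Take Example 1 with $\gamma_0=\gamma$ and $\gamma_1=(\gamma+1)/2$, and Example 3 with $t_0=\gamma$. Both blocks are $(1,\gamma)$-stable. They are $(2,\alpha)$-unstable on $[0,\gamma+1]$ and $[\gamma+1,\infty)$, respectively. Conclude as in Theorem 3.4. □

## 4. Conclusions

When BAS is an $r$-contraction, MBAS with a suitable shift has local factor at most $r^2$ at solutions without zero components. This needs no structural assumption on $A$, and the bound cannot be lowered. Without the contraction hypothesis, the modification can destroy convergence for every fixed nonnegative shift, even though BAS converges globally for every right-hand side.

The matrices in Theorem 3.4 are nonsymmetric, and we have not estimated their order or the least admissible $\alpha$. It also remains open whether an $r$-contraction with $1/\sqrt2\le r<1$ always admits a shift for which MBAS converges globally.
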